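# A LINEAR-COST PRECONDITIONER FOR KRIGING MATÉRN-TYPE IMAGES WITH ARBITRARY GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaps in satellite images would ideally be filled by the best linear unbiased prediction (BLUP) from all observed pixels. Cheaper surrogates are used because irregular gaps destroy the structure that fast solvers need. We remove this obstacle for known covariances that are within a constant factor, as quadratic forms, of a multiresolution covariance of finite smoothness. The class contains Matérn fields of every real smoothness, as well as nonseparable and nonstationary space–time fields. For every gap pattern and all pixel-dependent noise variances, including zero, we construct a preconditioner for the data covariance with a uniformly bounded condition number. On a grid of $n$ pixels whose spacing is at least a fixed negative power of its shortest side, it is built and applied in $O(n)$ expected arithmetic operations. For arbitrary sites at mutual distance at least $\delta$, the cost is $n\,\mathrm{polylog}(1/\delta)$. After $O(\log(1/\varepsilon))$ multiplications by the covariance, every linear functional of the field is predicted with at most $1+\varepsilon$ times the mean squared error of the BLUP. For stationary fields in the class, the total cost on such a grid is $O(n\log n\log(1/\varepsilon))$.

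*Keywords and phrases:* Satellite, Imputation, Kriging, Spatiotemporal, Preconditioning, Multiresolution.

## 1. Introduction

Clouds and sensor failures leave holes of all shapes and sizes in satellite images. Once a covariance model is chosen, the optimal linear imputation is the BLUP, or kriging predictor, given all observed pixels. Zhu, Zhu and Dai (2022) take this predictor as their ideal and set it aside because of the matrix inversion that it requires. Their method, STFIT, predicts along time at each pixel and then across space from the residuals. Their Proposition 1 shows that the full BLUP is at least as accurate, but does not bound the loss. This raises the question of whether the accuracy of the full BLUP can be had at about the cost of reading the images.

Existing approaches fall into three groups. The first replaces the covariance by a tractable one. Examples are tree-structured models (Chou, Willsky and Benveniste, 1994; Huang, Cressie and Gabrosek, 2002; Katzfuss, 2017; Chen and Stein, 2023). These are fast, but to our knowledge their efficiency under a Matérn model has not been bounded uniformly over gap patterns.

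The second group solves the kriging equations iteratively. Stein, Chen and Anitescu (2012) obtained bounded condition numbers for certain power-law spectra, on the line and on complete grids. On incomplete grids, preconditioners have mainly been assessed by experiment (Stroud, Stein and Lysen, 2017; Guinness, 2019). Nearly linear solvers exist for diagonally dominant precision matrices (Spielman and Teng, 2014), a condition that smoother fields violate.

The third group uses sparse Cholesky factors, and has the strongest guarantees for smooth fields that we know of. Schäfer, Sullivan and Owhadi (2021) and Schäfer, Katzfuss and Owhadi (2021) treat Green's functions of elliptic operators of integer order, the latter in $O(n\log^{2d}(n/\varepsilon))$ operations in dimension $d$. Their constants depend on the homogeneity of the design, which large clouds violate. Their theorems do not cover fractional order or measurement error. Recent algorithms for fast prediction include those of Arora and Geoga (2026) and Li, Fasshauer and Nychka (2026).

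In this paper, we prove that for covariances comparable to a multiresolution model of finite smoothness, neither the gaps nor the noise affect the order of the computation. We construct a preconditioner whose condition number is bounded independently of the resolution, the gap pattern and the noise variances. Its cost is linear on grids that are not excessively fine. The class allows fractional smoothness, different smoothness in space and time, and smoothness that varies with location. When there are few dates, it also allows arbitrary pixel-specific temporal eigenfunctions, as in STFIT.

The method copies each observation to several leaves of a tree of overlapping windows, computes in a tree-structured model, and averages the results. Irving, Fieguth and Willsky (1997) introduced this architecture to remove blocking artifacts. Our contribution is a choice of overlaps and variances for which copying and averaging are both bounded in the covariance order, while each site has a bounded expected number of copies. Both maps act pixel by pixel, so a comparison proved once for complete data holds for every gap pattern. The comparison is a statistical form of the fictitious space lemma of Nepomnyaschikh (1991). We also use smooth atoms in the manner of Frazier and Jawerth (1985), and state dimensions that grow toward the root as in Sauter (2000).

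Section 2 describes the motivating data and Section 3 the models. Section 4 gives the procedure and Section 5 the theory. Section 6 applies the results to image sequences, and Section 7 discusses their limits. Technical conditions and proofs are in the Appendix.

## 2. Data and background

The Landsat records analyzed by Zhu, Zhu and Dai (2022) show what a solver must tolerate. At one of their sites, 103 of 660 images are complete, 195 are partial and 362 are empty. The partial images combine narrow stripes from a scanner failure with clouds that can hide almost the entire scene. The scale and seasonal shape of the variation can change abruptly between neighboring pixels. A square of side 3 km already yields about $10^5$ observations a year. We therefore make no assumption on the gaps, or on the pixelwise scales and noise levels.

## 3. Data Models

### 3.1. Notations and Conventions

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The letter $C$ denotes constants that depend only on the dimension $d$ and on the parameters $b,p,\gamma,c_0$ of Appendix A.1, unless other dependence is indicated. Operation counts refer to exact real arithmetic, with the floor function and table look-ups at unit cost. Coordinates are measured in units of the correlation range, and the mean function has been subtracted.

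### 3.2. Observation Models

Let $\mathcal X\subset\mathbb R^d$ be a set of $n$ sites, including those to be imputed. A centered latent field $Z(x)\in\mathbb R^q$ is observed through

$$Y_x=H_xZ(x)+\epsilon_x,\qquad \operatorname{cov}(\epsilon_x)=\Sigma_x,\qquad x\in\mathcal X. \tag{1}$$

The errors are uncorrelated across sites and with $Z$. The matrices $H_x$ and $\Sigma_x$ may vary arbitrarily with $x$, and $\Sigma_x=0$ is allowed. At a missing site, $Y_x$ is empty. The gap pattern is treated as fixed, and Gaussianity is not assumed.

Stack the sites to obtain $Y=HZ+\epsilon$, where $H$ and $\Sigma=\operatorname{cov}(\epsilon)$ are block diagonal. Put

$$K=\operatorname{cov}(Z),\qquad \Xi=HKH^T+\Sigma,\qquad G=KH^T\Xi^{-1},\qquad V=K-GHK. \tag{2}$$

The full BLUP is $GY$, and $V$ is its error covariance.

### 3.3. Covariance Models

Fix a sequence of coordinates $i_1,\dots,i_J\in\{1,\dots,d\}$. Start from the mesh $h(0)=(1,\dots,1)$, and obtain $h(j)$ from $h(j-1)$ by halving entry $i_j$. The *cells of level* $j$ are the boxes $\prod_i[z_ih_i(j),(z_i+1)h_i(j))$ with $z\in\mathbb Z^d$. Each has volume $2^{-j}$.

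Let $B$ be the cardinal B-spline of degree $p$, supported on $[0,p+1]$. For $a=(j,z)$ put

$$\varphi_a(x)=\prod_{i=1}^dB\{x_i/h_i(j)-z_i\}.$$

Write $j(a)$ for the level of $\varphi_a$, $D_a$ for its closed support, and $x_a$ for the lower corner of $D_a$. The splines of each level sum to one. Each $\varphi_a$ is a linear combination of splines of the next level that are supported in $D_a$.

Given weights $w_{al}\ge0$, the *reference covariance* is

$$K_0(x,x')=\sum_{j(a)\le J}\varphi_a(x)\varphi_a(x')\operatorname{diag}(w_{a1},\dots,w_{aq}). \tag{3}$$

Models of a similar form are used by Nychka et al. (2015). We require that the weights do not fall faster than geometrically from a spline to the finer splines that meet it. The true covariance need only satisfy $\kappa^{-1}K_0\preceq K\preceq\kappa K_0$ on $\mathcal X$.

## 4. Imputation procedure

### 4.1. Overview

The procedure has three steps. We cover the domain by a hierarchy of overlapping windows, define a tree-structured model on these windows, and use exact computations in that model to drive an iteration toward the full BLUP. The relative overlaps are summable over the hierarchy, which keeps the total size of the windows linear.

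### 4.2. Overlapping windows

Let $b$ be such that every coordinate occurs among any $b$ consecutive terms of $i_1,\dots,i_J$. For $0\le j\le J$ put

$$\eta_j=(J-j+2)^{-2},\qquad t(j)=\min\{J,\ j+\lceil4b\log_2(J-j+2)\rceil\}. \tag{4}$$

Set $t(-1)=-1$, and let $J_*$ be the least $j$ with $t(j)=J$.

Draw a shift $u$ uniformly from $[0,1]^d$. The windows of depth $0$, or roots, are the cubes $z+u+[-1,1]^d$, $z\in\mathbb Z^d$. A window of depth $j<J_*$ is cut in direction $i_{j+1}$. If its side in that direction is $[e,e+\ell]$, its two children have sides

$$[e,\ e+\ell(1+\eta_j)/2]\quad\text{and}\quad[e+\ell(1-\eta_j)/2,\ e+\ell],$$

and their other sides are unchanged. The children thus overlap in a slab of width $\eta_j\ell$. Windows of depth $J_*$ are leaves. We write $W_v$ for the box of window $v$, $v^+$ for its parent, and $\ell_i(j)$ for the side lengths at depth $j$.

Fix a nondecreasing, piecewise polynomial $C^p$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For the right child above, with $i=i_{j+1}$, put

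$$\chi_v(x)=\chi\Big(\frac{x_i-e-\ell(1-\eta_j)/2}{\eta_j\ell}\Big).$$

For the left child take one minus this function. Define

$$\theta_v(x)=\prod_i\{\chi(x_i-z_i-u_i+1)-\chi(x_i-z_i-u_i)\}$$

at the root indexed by $z$, and $\theta_v=\theta_{v^+}\chi_v$ otherwise. Then $\theta_v\ge0$ is supported in $W_v$, the functions of two siblings add up to that of their parent, and the functions of each depth sum to one.

We also need slightly larger, piecewise constant weights. Let $\pi_jx$ be the lower corner of the cell of level $t(j)$ containing $x$, and let $c_1=(p+2)\|\chi'\|_\infty$. Put $\rho_v=1$ at the roots. If $v^+$ has depth $j$, put

$$\rho_v(x)=\rho_{v^+}(x)\{\chi_v(\pi_jx)+c_1\eta_j\}. \tag{5}$$

### 4.3. The tree model

A window $v$ of depth $j$ *owns* the spline $a$ if $t(j-1)<j(a)\le t(j)$ and $D_a$ meets $W_v$. For these pairs, set $\rho_{av}=\rho_v(x_a)$ and take uncorrelated centered vectors $\xi_{av}$ with covariances $\operatorname{diag}(w_{a1},\dots,w_{aq})/\rho_{av}$.

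For each leaf $\lambda$ and each site $x\in W_\lambda$, define

$$Z^\circ_{\lambda x}=\sum_v\sum_{a\text{ owned by }v}\varphi_a(x)\xi_{av},\qquad Y^\circ_{\lambda x}=H_xZ^\circ_{\lambda x}+\epsilon^\circ_{\lambda x}. \tag{6}$$

Here $v$ runs along the path from the root to $\lambda$. The errors have covariances $\Sigma_x/\rho_\lambda(x)$ and are uncorrelated with each other and with the $\xi_{av}$. Let $H^\circ,\Sigma^\circ,K^\circ,\Xi^\circ,G^\circ,V^\circ$ be the analogues for this model of the matrices in Subsection 3.2.

### 4.4. Missing values imputation

Define the copying map $R$ and the averaging map $A$ by

$$(Rf)_{\lambda x}=f_x,\qquad (Ag)_x=\sum_\lambda\theta_\lambda(x)g_{\lambda x}.$$

We use the same letters whether they act on fields or on data. Then

$$AR=I,\qquad RH=H^\circ R,\qquad AH^\circ=HA. \tag{7}$$

Our substitutes for $\Xi^{-1}$, $G$ and $V$ are

$$M=R^T(\Xi^\circ)^{-1}R,\qquad L=AG^\circ R,\qquad P=AV^\circ A^T. \tag{8}$$

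With the constant $\Lambda$ of Proposition 1 below, start from $y_0=0$ and compute

$$y_{k+1}=y_k+\Lambda^{-1}M(Y-\Xi y_k),\qquad \hat Z_k=KH^Ty_k+L(Y-\Xi y_k). \tag{9}$$

The first imputation $\hat Z_0=LY$ uses the weights but not $K$ itself. If $\Sigma$ is nonsingular and multiplication by $K^{-1}$ is cheaper than by $K$, one may continue from $\hat Z_0$ with

$$\hat Z_{k+1}=\hat Z_k+\Lambda^{-1}P\{H^T\Sigma^{-1}(Y-H\hat Z_k)-K^{-1}\hat Z_k\}. \tag{10}$$

## 5. Theory

Conditions (A1)–(A5) are listed in Appendix A.1. In brief, (A1) asks that all coordinates be refined regularly, and (A2) that level $J$ separate the sites. Condition (A3) is the bound on smoothness, (A4) is the comparison of $K$ with $K_0$, and (A5) excludes redundant exact observations. None of them restricts the gaps.

The first result does not involve $H$.

**Proposition 1.** *Under (A1)–(A4), there is $\Lambda=C\kappa\ge1$ such that, for every shift $u$,*

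$$RKR^T\preceq\Lambda K^\circ,\qquad AK^\circ A^T\preceq\Lambda K,\qquad R\Sigma R^T\preceq\Lambda\Sigma^\circ,\qquad A\Sigma^\circ A^T\preceq\Lambda\Sigma. \tag{11}$$

Call a cell *occupied* if it contains a site. Let $n_j$ be the number of occupied cells of level $j$, and put

$$T=q^3\sum_{j=0}^Jn_j(J-j+2)^{12b}. \tag{12}$$

**Theorem 1.** *Suppose that (A1)–(A5) hold. For every shift $u$,*

$$\Lambda^{-1}\Xi^{-1}\preceq M\preceq\Lambda\Xi^{-1},\qquad \Lambda^{-1}V\preceq P\preceq\Lambda V,\qquad \operatorname{cov}(Z-LY)\preceq\Lambda^2V. \tag{13}$$

*Given the table of occupied cells, each of $M$, $L$ and $P$ can be set up and applied to a vector in at most $CT$ operations, in expectation over $u$.*

**Theorem 2.** *Suppose that (A1)–(A5) hold, and let $0<\varepsilon\le1/2$. If $k\ge\frac12\Lambda^2\log(\Lambda^2/\varepsilon)$, the imputation (9) satisfies*

$$V\preceq\operatorname{cov}(Z-\hat Z_k)\preceq(1+\varepsilon)V. \tag{14}$$

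*The same holds for (10) if $\Sigma$ is nonsingular. Each step uses one multiplication by $K$, respectively $K^{-1}$, and at most $CT$ further operations in expectation.*

The bound (14) is relative to the kriging variance. It is therefore as informative next to an observed pixel, where that variance can be tiny, as in the middle of a cloud. It also covers area averages and differences between dates.

The next result verifies the conditions for the usual geostatistical models.

**Proposition 2.** *Let $\alpha_1,\dots,\alpha_d>0$ satisfy $\sum_i\alpha_i^{-1}<2$. Consider a scalar covariance function on $\mathbb R^d$ whose reproducing kernel Hilbert space is, up to equivalence of norms, the Sobolev space with squared norm*

$$\int\Big(1+\sum_i|\omega_i|^{\alpha_i}\Big)^2|\hat g(\omega)|^2\,d\omega. \tag{15}$$

*There are a sequence $i_1,i_2,\dots$, a degree $p$ and explicit weights for which (A1), (A3) and (A4) hold for every finite set of sites and every $J$ satisfying (A2). The constants depend only on the $\alpha_i$ and the norm equivalence.*

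A stationary field is covered if its spectral density is comparable to $(1+\sum_i|\omega_i|^{\alpha_i})^{-2}$. This includes the Matérn field of any smoothness $\nu>0$, with $\alpha_i=\nu+d/2$. It also includes the nonseparable space–time densities of Stein (2005), which after rescaling are comparable to $\{(1+|\omega|^2)^{\beta_1}+(1+\tau^2)^{\beta_2}\}^{-\nu}$, whenever they are integrable.

Nonstationary examples are the Green's functions on $\mathbb R^d$ of coercive forms of integer order greater than $d/2$ with bounded measurable coefficients. Varying smoothness is obtained directly from (3). Refine the coordinates cyclically and take $w_a=2^{-2\nu(x_a)j(a)/d}$, where $\nu(\cdot)$ is positive, bounded and Lipschitz. Then (A3) holds for large enough $p$, because $j2^{-j/d}$ is bounded.

**Corollary 1.** *Suppose that (A1)–(A5) hold with fixed constants, and that $J$ is the least level satisfying (A2).*

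*(i) If the sites are at mutual distance at least $\delta\in(0,1/2]$, then $T=O\{q^3n\log^{12b+1}(1/\delta)\}$.*

*(ii) Let the sites form a grid with $N_i\ge2$ points at spacing $\Delta_i$ in coordinate $i$, where $\min_i\Delta_i\ge(\min_iN_i)^{-c}$ for a fixed $c$. Then $T=O(q^3n)$.*

*In both cases the table of occupied cells can be built within the same bound. In case (ii), for every gap pattern, an imputation satisfying (14) has expected cost*

- *$O\{q^3n\log(1/\varepsilon)\}$ if $K=K_0$;*
- *$O\{(q^3n+q^2n\log n)\log(1/\varepsilon)\}$ if $K$ is stationary and its values at the grid lags are given.*

## 6. Application to satellite image sequences

### 6.1. Many dates

Take $d=3$ and $q=1$, and let the reflectance anomaly be $\sigma(s,t)Z(s,t)$, where the scale function $\sigma$ is arbitrary. Then $H_x=\sigma(x)$ at the observed space–time points. Suppose that $Z$ is stationary and covered by Proposition 2, and that the grid is as in Corollary 1(ii). The accuracy of the full BLUP is then reached at the cost of $O(\log(1/\varepsilon))$ fast Fourier transforms, whatever the clouds. Irregular acquisition dates fall under part (i).

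### 6.2. Few dates

Suppose that a year has $N$ images of $m$ pixels. Following the decomposition used by STFIT, write the anomaly as

$$X(s,t_j)=\sum_{l=1}^{L_1}\phi_{s,l}(t_j)Z_l(s)+Z_{L_1+j}(s),\qquad j=1,\dots,N.$$

The temporal functions $\phi_{s,l}$ need no regularity in either $s$ or $t$. This is model (1) with $d=2$ and $q=L_1+N$, where $H_s$ has one row for each date on which pixel $s$ is clear. The latent fields may be uncorrelated Matérn fields of different smoothness, or correlated in any way that preserves (A4).

If $L_1\le N$ and the pixel grid is as in Corollary 1(ii), then $T=O(N^3m)$. This is the order of solving one $N\times N$ system per pixel, as in the temporal step of STFIT alone.

The gain in accuracy can be unbounded. Consider a noiseless Matérn scene that is constant in time and is observed on one date at all pixels but one. Predict that pixel on a date whose time window contains no image. Neither step of STFIT has any data to use, whereas the error of the full BLUP tends to zero as the resolution increases.

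## 7. Discussion

For covariances of finite smoothness in the sense of (A3) and (A4), arbitrary gaps and noise levels do not increase the order of the cost of kriging. The reason is Proposition 1: the field can be compared with a tree-structured field through maps that never mix different pixels.

The result has several limitations.

- The covariance is taken as known, and its estimation is not addressed.
- Efficiency within a constant factor needs only the weights. The factor $1+\varepsilon$ needs multiplication by $K$ or $K^{-1}$, whereas the Cholesky methods cited above need only entries of $K$.
- The constants and the exponent $12b$ are large and have not been optimized. We report no experiments and make no claim about floating-point stability.
- Proposition 2 does not cover analytic covariances or products of spatial and temporal Matérn covariances. Products can be handled as in Subsection 6.2, at a cost cubic in the number of dates.

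With noiseless scalar data in the setting of Proposition 2, $Y^TMY$ is comparable to the least squared Sobolev norm of an interpolant. Fefferman, Israel and Luli (2016) compute such quantities in $O(n\log n)$ operations regardless of separation, for integer order and an integrability exponent greater than $d$. That range excludes the Hilbert case when $d\ge2$. Removing the dependence on $\delta$ from Corollary 1(i) is a natural next question.

## APPENDIX A: THEORETICAL RESULTS

### A.1. Technical Conditions

**(A1)** Every coordinate occurs among any $b$ consecutive terms of $i_1,\dots,i_J$.

**(A2)** Any two distinct sites differ by more than $(p+1)h_i(J)$ in some coordinate $i$.

**(A3)** There are $c_0\in(0,1]$ and $\gamma\ge0$, with $p>b(\gamma+1)/2$, such that
$$w_{a'l}\ge c_0\,2^{-\gamma\{j(a')-j(a)\}}w_{al}$$
for all $l$, whenever $j(a)\le j(a')\le J$ and $D_a\cap D_{a'}\ne\emptyset$. The weights of level $J$ are positive, and each weight can be evaluated at unit cost.

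**(A4)** For some $\kappa\ge1$, $\kappa^{-1}K_0\preceq K\preceq\kappa K_0$ as matrices on the sites.

**(A5)** Each $Y_x$ has at most $q$ entries, and $H_xH_x^T+\Sigma_x$ is nonsingular when $Y_x$ is not empty.

Condition (A1) gives

$$h_i(j')\le2\cdot2^{-(j'-j)/b}h_i(j),\qquad j'\ge j. \tag{16}$$

By (A2) and (A3), the level-$J$ part of $K_0$ is diagonal and positive on the sites. Hence $K$ is nonsingular, and under (A5) so is $\Xi$. Level $J$ is owned by the leaves, so the same argument applies to $\Xi^\circ$.

### A.2. Proofs of the Main Results

We use three lemmas, which are proved in Subsection A.3.

**Lemma 1.** *Under (A1), the function $t$ is nondecreasing, $J-J_*\le C$, and $2h_i(j)\le\ell_i(j)\le4h_i(j)$. For every spline $a$, site $x$ and leaf $\lambda$,*

$$\sum_{v\text{ owning }a}\rho_{av}\le C,\qquad\sum_{\lambda':\,x\in W_{\lambda'}}\rho_{\lambda'}(x)\le C,\qquad\theta_\lambda(x)\le\rho_\lambda(x), \tag{17}$$

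*where $\lambda'$ ranges over leaves. If $v$ owns $a$, then*

$$h_i(j(a))^r\sup_{D_a}|\partial_i^r\theta_v|\le C\rho_{av},\qquad 0\le r\le p,\quad 1\le i\le d. \tag{18}$$

**Lemma 2.** *Assume (A1)–(A3) with $q=1$. Let finitely many continuous functions $g_a$, supported in $D_a$, satisfy $h_i(j(a))^r\|\partial_i^rg_a\|_\infty\le s_a$ for all $i$ and $0\le r\le p$. Then there are coefficients $c'_a$ with $\sum_a(c'_a)^2\le C\sum_as_a^2$ such that*

$$\sum_aw_a^{1/2}g_a(x)=\sum_aw_a^{1/2}c'_a\varphi_a(x),\qquad x\in\mathcal X.$$

**Lemma 3.** *Assume (A1)–(A3) and (A5), and let the table of occupied cells be given. The maps $R$, $A$, their transposes, $K^\circ$ and $(\Xi^\circ)^{-1}$ can be set up and applied in at most $CT$ expected operations.*

**Proof of Proposition 1.** By (A4), it suffices to prove the first two inequalities with $K_0$ in place of $K$ and $C$ in place of $\Lambda$. The components are uncorrelated under both $K_0$ and $K^\circ$, so we take $q=1$ for these two.

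For a vector $g=(g_{\lambda x})$, let $e_{av}$ be the sum of $g_{\lambda x}\varphi_a(x)$ over the leaves $\lambda$ descending from $v$ and their sites. If $x\in W_\lambda$ and $\varphi_a(x)\ne0$, then exactly one window on the path to $\lambda$ owns $a$. By the Cauchy–Schwarz inequality and (17),

$$g^TRK_0R^Tg=\sum_aw_a\Big(\sum_ve_{av}\Big)^2\le C\sum_{a,v}\frac{w_a}{\rho_{av}}e_{av}^2=C\,g^TK^\circ g.$$

For the second inequality, recall that the $\theta_\lambda$ over the leaves descending from $v$ sum to $\theta_v$. Thus

$$(AZ^\circ)_x=\sum_{a,v}\theta_v(x)\varphi_a(x)\xi_{av}.$$

It follows that $AK^\circ A^T=UU^T$, where $U$ sends an array $c=(c_{av})$ to the values at the sites of

$$\sum_aw_a^{1/2}g_a,\qquad g_a=\varphi_a\sum_v\rho_{av}^{-1/2}c_{av}\theta_v.$$

The Leibniz rule, (18) and (17) give, for $0\le r\le p$,

$$h_i(j(a))^r\|\partial_i^rg_a\|_\infty\le C\sum_v\rho_{av}^{1/2}|c_{av}|\le C\Big(\sum_vc_{av}^2\Big)^{1/2}.$$

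Write $K_0=U_0U_0^T$ with $(U_0)_{xa}=w_a^{1/2}\varphi_a(x)$. By Lemma 2, every $Uc$ equals $U_0c'$ for some $c'$ with $\|c'\|\le C\|c\|$. Hence, for every vector $f$,

$$\|U^Tf\|=\sup_{\|c\|\le1}f^TUc\le C\|U_0^Tf\|,$$

which is the second inequality.

The noise inequalities can be checked site by site. By (17),

$$\Big\|\Sigma_x^{1/2}\sum_\lambda g_{\lambda x}\Big\|^2\le C\sum_\lambda\frac{\|\Sigma_x^{1/2}g_{\lambda x}\|^2}{\rho_\lambda(x)},\qquad\sum_\lambda\frac{\theta_\lambda(x)^2}{\rho_\lambda(x)}\le\sum_\lambda\theta_\lambda(x)=1.$$

These are the third and fourth inequalities. ∎

**Proof of Theorem 1.** By (7) and (11),

$$R\Xi R^T\preceq\Lambda\Xi^\circ,\qquad A\Xi^\circ A^T\preceq\Lambda\Xi.$$

The first says that $\|(\Xi^\circ)^{-1/2}R\,\Xi^{1/2}\|^2\le\Lambda$, so $M\preceq\Lambda\Xi^{-1}$. In the same way the second gives $A^T\Xi^{-1}A\preceq\Lambda(\Xi^\circ)^{-1}$. Multiplying by $R^T$ and $R$ and using $AR=I$ yields $\Xi^{-1}\preceq\Lambda M$.

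Next, (7) gives

$$Z-LY=A\{(I-G^\circ H^\circ)RZ-G^\circ R\epsilon\}.$$

By the optimality of the BLUP and by (11),

$$V\preceq\operatorname{cov}(Z-LY)\preceq\Lambda A\{(I-G^\circ H^\circ)K^\circ(I-G^\circ H^\circ)^T+G^\circ\Sigma^\circ G^{\circ T}\}A^T=\Lambda P.$$

In the tree model, $P$ is the error covariance of the BLUP of $AZ^\circ$. The competing linear predictor $GAY^\circ$ has error $(I-GH)AZ^\circ-GA\epsilon^\circ$. Therefore, again by (11),

$$P\preceq\Lambda\{(I-GH)K(I-GH)^T+G\Sigma G^T\}=\Lambda V.$$

This proves (13). The cost follows from Lemma 3, since $M$, $L$ and $P$ are formed from the maps in that lemma and the block diagonal matrix $H^\circ$. ∎

**Proof of Theorem 2.** The error $Z-GY$ is uncorrelated with $Y$. Hence every linear predictor $\hat Z$ satisfies

$$\operatorname{cov}(Z-\hat Z)=V+\operatorname{cov}(\hat Z-GY).$$

In particular, (13) gives

$$(L-G)\Xi(L-G)^T\preceq\Lambda^2V. \tag{19}$$

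For (9), put $r_k=Y-\Xi y_k=(I-\Lambda^{-1}\Xi M)^kY$. The symmetric matrix $I-\Lambda^{-1}\Xi^{1/2}M\Xi^{1/2}$ has its spectrum in $[0,1-\Lambda^{-2}]$. Thus $\operatorname{cov}(r_k)\preceq(1-\Lambda^{-2})^{2k}\Xi$. Since $GY=KH^Ty_k+Gr_k$, we have $\hat Z_k-GY=(L-G)r_k$. By (19),

$$\operatorname{cov}(\hat Z_k-GY)\preceq\Lambda^2(1-\Lambda^{-2})^{2k}V\preceq\varepsilon V.$$

For (10), the identities $V^{-1}=K^{-1}+H^T\Sigma^{-1}H$ and $G=VH^T\Sigma^{-1}$ give

$$\hat Z_k-GY=(I-\Lambda^{-1}PV^{-1})^k(L-G)Y.$$

The matrix $I-\Lambda^{-1}V^{-1/2}PV^{-1/2}$ also has its spectrum in $[0,1-\Lambda^{-2}]$, so (19) gives the same bound. ∎

**Proof of Proposition 2.** The argument is the classical one based on direct and inverse estimates (Oswald, 1994). Constants may depend on the $\alpha_i$.

Put $s=(\sum_i\alpha_i^{-1})^{-1}>1/2$. List the numbers $k\alpha_i/s$, for $k\ge1$ and $1\le i\le d$, in increasing order, breaking ties by $i$. Let $i_j$ be the coordinate of the $j$th number. The count of coordinate $i$ among the first $j$ terms differs from $js/\alpha_i$ by at most $d$. Hence (A1) holds for some $b$, and $h_i(j)^{-\alpha_i}\asymp2^{js}$.

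Take $\gamma=2s-1$, $w_a=2^{-\gamma j(a)}$ and an integer $p>\max\{bs,\alpha_1,\dots,\alpha_d\}$. Then (A3) holds. It remains to prove (A4).

Let $\varpi(\omega)=1+\sum_i|\omega_i|^{\alpha_i}$, $\varpi_j=2^{-js}\varpi$ and $\tau=p/\max_i\alpha_i>1$. Let $\mathcal V_j\subset L^2$ be the closed span of the splines of level $j$. We use three standard spline facts:

$$\Big\|\sum_zc_z\varphi_{(j,z)}\Big\|_2^2\asymp2^{-j}\sum_zc_z^2,\qquad \|\partial_i^pg\|_2\le Ch_i(j)^{-p}\|g\|_2\quad(g\in\mathcal V_j),$$

$$\operatorname{dist}_{L^2}(g,\mathcal V_j)\le C\sum_ih_i(j)^p\|\partial_i^pg\|_2.$$

The second fact implies $\int(1+\varpi_j^{2\tau})|\hat g_j|^2\le C\|g_j\|_2^2$ for $g_j\in\mathcal V_j$. Also, $\sum_j\varpi_j^2/(1+\varpi_j^{2\tau})\le C$ pointwise. The Cauchy–Schwarz inequality therefore gives

$$\int\varpi^2\Big|\sum_j\hat g_j\Big|^2\le C\sum_j4^{js}\|g_j\|_2^2. \tag{20}$$

Conversely, apply the third fact to the part of $g$ with frequencies in $\{\varpi_j\le1\}$, and bound the rest by its $L^2$ norm. This gives

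$$\operatorname{dist}_{L^2}(g,\mathcal V_j)^2\le C\int\min(1,\varpi_j^{2\tau})|\hat g|^2.$$

Let $g_0$ be the orthogonal projection of $g$ on $\mathcal V_0$, and let $g_j$ be the difference of its projections on $\mathcal V_j$ and $\mathcal V_{j-1}$. Summing geometric series yields

$$\sum_j4^{js}\|g_j\|_2^2\le C\int\varpi^2|\hat g|^2. \tag{21}$$

By (20), (21) and the first fact, (15) is comparable to the least value of $\sum_ac_a^2$ over expansions $g=\sum_aw_a^{1/2}c_a\varphi_a$ that use all levels. Point evaluations are continuous, because $\int\varpi^{-2}<\infty$. Taking dual norms of finite combinations of point evaluations shows that $K$ is comparable to $K_\infty=\sum_aw_a\varphi_a\varphi_a^T$, uniformly over finite sets of sites.

Under (A2), each level $j\ge J$ contributes a diagonal matrix with entries between $(p+1)^{-d}2^{-\gamma j}$ and $2^{-\gamma j}$. Since $\gamma>0$, we get $K_0\preceq K_\infty\preceq CK_0$. ∎

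**Proof of Corollary 1.** In case (i), (16) gives $J=O(\log(1/\delta))$, and $n_j\le n$. The table takes $O\{n(J+1)\}$ operations.

In case (ii), put $N_{\min}=\min_iN_i$, so that $J=O(\log N_{\min})$. The case $J=0$ is immediate. Otherwise, minimality of $J$ gives a coordinate $i$ with $\Delta_i\le(p+1)h_i(J-1)$. In this coordinate the grid meets at most $N_i\Delta_i/h_i(j)+2$ intervals of level $j$. By (16),

$$n_j\le Cn\{2^{-(J-j)/b}+N_{\min}^{-1}\}.$$

Substitution in (12) gives $T=O(q^3n)$. The table is built in $O(\sum_jn_j)$ operations by splitting ranges of grid indices.

Multiplication by $K_0$ takes $O(q\sum_jn_j)$ operations, using the refinement relations once from fine to coarse and once back. A stationary $K$ is multilevel block Toeplitz, and circulant embedding multiplies by it in $O(q^2n\log n)$ operations. Now apply Theorem 2. ∎

### A.3. Proof of Lemmas

**Proof of Lemma 1.** The function $f(k)=k-4b\log_2(k+2)$ is convex and $f(0)<0$, so its positive part $f_+$ is nondecreasing on $[0,\infty)$. Since $t(j)=J-\lfloor f_+(J-j)\rfloor$, the function $t$ is nondecreasing. Also $f(J-J_*)<1$, so $J-J_*\le C$. The bounds on $\ell_i(j)$ follow from $\prod_j(1+\eta_j)\le\exp(\pi^2/6-1)<2$.

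For any $x\in\mathbb R^d$, the functions $\chi_v$ of two siblings sum to one at $\pi_kx$. By (5), the sum of $\rho_v(x)$ over the windows of depth $j$ in one tree equals $\prod_{k<j}(1+2c_1\eta_k)\le C$. At most $C$ roots meet a given support or contain a given site. This proves the two sum bounds in (17).

For $k<J_*$, (4) and (16) give

$$h_i(t(k))\le2\eta_k^2h_i(k). \tag{22}$$

The slab of a cut at depth $k$ in direction $i$ has width at least $2\eta_kh_i(k)$. Hence, for either child $v'$ of that cut,

$$|\chi_{v'}(x)-\chi_{v'}(\pi_kx')|\le c_1\eta_k\quad\text{if }\ |x_i-x_i'|\le(p+1)h_i(t(k)). \tag{23}$$

Taking $x'=x$ and multiplying along the path to $\lambda$ proves $\theta_\lambda(x)\le\rho_\lambda(x)$.

For (18), let $v_0,\dots,v_j=v$ be the path to $v$, and put

$$\beta_k=\chi_{v_{k+1}}(\pi_kx_a)+c_1\eta_k,\qquad 0\le k<j.$$

Then $\rho_{av}=\prod_k\beta_k$ and $\beta_k\ge\eta_k$. Since $j(a)>t(j-1)\ge t(k)$, (23) gives $0\le\chi_{v_{k+1}}\le\beta_k$ on $D_a$.

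Fix a coordinate $i$, and write $h=h_i(j(a))$ and $m=j-1-k$. By (22), (16) and $\eta_{j-1}\le(1+m)^2\eta_k$,

$$\frac{h}{2\eta_kh_i(k)}\le\frac{\eta_{j-1}^2h_i(j-1)}{\eta_kh_i(k)}\le2\eta_k\sigma_m,\qquad\sigma_m=(1+m)^42^{-m/b}.$$

Together with the previous bound, this shows that on $D_a$,

$$h^r|\partial_i^r\chi_{v_{k+1}}|\le\beta_k(C\sigma_m)^r,\qquad0\le r\le p.$$

In particular, an undifferentiated factor carries no constant. The root factor satisfies $h^r|\partial_i^r\theta_{v_0}|\le C^r$, since $h\le1$. The Leibniz rule and the multinomial theorem now give

$$h^r|\partial_i^r\theta_v|\le\Big(\prod_k\beta_k\Big)\Big(C+C\sum_{m\ge0}\sigma_m\Big)^r\le C\rho_{av}.\qquad∎$$

**Proof of Lemma 2.** The $p+1$ translates of $B$ that do not vanish on $(0,1)$ are linearly independent there. Hence some bounded function $\psi$ supported in $[0,1]$ satisfies $\int\psi(x)B(x-z)\,dx=1\{z=0\}$ for all $z\in\mathbb Z$.

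Scaled tensor products of $\psi$ define a projector $Q_j$ onto the splines of level $j$. The coefficient of $\varphi_{a'}$ in $Q_jg$ is at most $C\sup_{D_{a'}}|g|$ in absolute value. The univariate factors of $Q_j$ are bounded and local, and they reproduce polynomials of degree $p$. Taylor's formula in one coordinate at a time gives

$$\|g-Q_jg\|_\infty\le C\sum_ih_i(j)^p\|\partial_i^pg\|_\infty.$$

For $a$ of level $j$ and $j'\ge j$, (16) therefore gives

$$\|g_a-Q_{j'}g_a\|_\infty\le Cs_a2^{-p(j'-j)/b}. \tag{24}$$

Because the spline spaces are nested,

$$g_a=Q_jg_a+\sum_{j'=j+1}^JQ_{j'}(g_a-Q_{j'-1}g_a)+(g_a-Q_Jg_a).$$

On the sites, the last term also agrees with a spline of level $J$. To see this, assign to each $\varphi_{a'}$ of level $J$ the value of that term at the site in $D_{a'}$, or zero if there is none. This site is unique by (A2), and the splines sum to one.

Thus $g_a=\sum_{a'}m_{a'a}\varphi_{a'}$ on the sites, with $j(a')\ge j(a)$ and, by (24),

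$$|m_{a'a}|\le Cs_a2^{-pk/b},\qquad k=j(a')-j(a).$$

If $m_{a'a}\ne0$, then some $a''$ with $j(a)\le j(a'')\le j(a')$ has a support that meets both $D_a$ and $D_{a'}$. Two applications of (A3) give $w_a\le C2^{\gamma k}w_{a'}$. Moreover, for fixed $k$, each $a$ is paired in this way with at most $C2^k$ indices $a'$, and each $a'$ with at most $C$ indices $a$.

Set

$$c'_{a'}=\sum_a(w_a/w_{a'})^{1/2}m_{a'a},$$

where the sum is over the terms with $w_am_{a'a}\ne0$. This gives the required representation. By the Cauchy–Schwarz inequality, the part of $c'$ that comes from level difference $k$ has squared norm at most

$$C\,2^{(1+\gamma-2p/b)k}\sum_as_a^2.$$

The exponent is negative by (A3), so the triangle inequality over $k$ completes the proof. ∎

**Proof of Lemma 3.** *Number of windows.* Retain a window of depth $j$ only if it meets an occupied cell of level $j$. The parent of a retained window is retained, and no window containing a site is lost. The retained windows are generated from the roots downward at constant cost each.

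Let $f\ge0$ be a function of a window's position within its tree. For a fixed cell $Q$ of level $j$, the uniform shift gives

$$E\sum_{v\text{ of depth }j,\ W_v\cap Q\ne\emptyset}f(v)=2^j\bar f\prod_i\{\ell_i(j)+h_i(j)\}\le5^d\bar f. \tag{25}$$

Here $\bar f$ is the average of $f$ over the $2^j$ windows of depth $j$ in one tree. With $f=1$, the expected number of retained windows of depth $j$ is at most $5^dn_j$. By (A2) and $J-J_*\le C$, each leaf contains at most $C$ sites. This bounds the cost of $R$ and $R^T$.

*Weights.* For $v$ of depth $j$, tabulate $\rho_v$ on the cells of level $t(j)$ that meet the enlargement of $W_v$ by $(p+1)h_i(j)$ in each coordinate. This enlargement contains the $x_a$ for all splines owned by $v$. There are at most

$$C2^{t(j)-j}\le C(J-j+2)^{4b}$$

entries. The enlarged boxes are nested, so each entry follows from the parent's table by (5).

To evaluate $\theta_\lambda$, keep at each window $v$ the list of those $v'$ on its path for which $\chi_{v'}$ is not identically one on $W_v$. A child's list is obtained by filtering its parent's list and adding the child. We claim that the average list length at each depth $j$ is at most $C$.

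Let $v'$ come from a cut at depth $k$ in direction $i$. On $W_{v'}$, the function $\chi_{v'}$ differs from one only in an end slab of width $\zeta=\eta_k\ell_i(k)$. Consider a later cut in direction $i$ of a window at that end, made while its side exceeds $3\zeta$. Since every $\eta_j\le1/4$, the far child misses the slab. If there are $m$ such cuts before depth $j$, then at most a fraction $2^{-m}$ of the descendants of depth $j$ list $v'$.

Either these are all the cuts in direction $i$, and $2^{-m}=h_i(j)/h_i(k+1)$, or the side has fallen to at most $3\zeta$, and $2^{-m}\le6\eta_k$. Both bounds are summable over $k<j$, which proves the claim. By (25), all the values $\theta_\lambda(x)$, and hence $A$ and $A^T$, cost at most $CT$ operations in expectation.

*States.* For $v$ of depth $j$, consider the sum of the terms in (6) along the path from the root to $v$. On $W_v$ it is a spline of level $t(j)$. Let $s_v$ be its vector of coefficients for the splines meeting $W_v$. This vector has dimension at most $Cq(J-j+2)^{4b}$.

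The refinement relations give

$$s_v=\Phi_vs_{v^+}+e_v,$$

with $s_v=e_v$ at a root. The innovations $e_v$ are linear in the $\xi_{av}$ and are uncorrelated across windows. Both $\Phi_v$ and $\Gamma_v=\operatorname{cov}(e_v)$ can be formed at a cost at most cubic in the dimension bound. One downward sweep maps the innovations to $Z^\circ$, and one upward sweep applies the transposed map. Together with the $\Gamma_v$, these sweeps multiply by $K^\circ$.

*Inversion.* We use the two-sweep recursion for tree models (Chou, Willsky and Benveniste, 1994). Let $F_v$ be the coefficient matrix of $s_v$ in the copies $Y^\circ_{\lambda x}$ below $v$. Let $\Xi_v$ be the covariance of these copies when the parent's state is set to zero.

At a leaf, $\Xi_v$ has order at most $Cq$. It is nonsingular by (A2), (A3) and (A5), because the leaf owns level $J$. At an interior window with children $v'$, the matrix $F_v$ stacks the $F_{v'}\Phi_{v'}$, and

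$$\Xi_v=B_v+F_v\Gamma_vF_v^T,\qquad B_v=\bigoplus_{v'}\Xi_{v'}.$$

We have

$$F_v^T\Xi_v^{-1}=(I+F_v^TB_v^{-1}F_v\Gamma_v)^{-1}F_v^TB_v^{-1}.$$

The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. Given a vector $g$ with subvectors $g_v$, this identity computes $F_v^T\Xi_v^{-1}F_v$ and $F_v^T\Xi_v^{-1}g_v$ from the same quantities at the children. The tall matrices $F_v$ are formed only at the leaves.

For the downward sweep, start with $\mu_v=0$ at the roots. At an interior window put

$$\mu_v'=\mu_v+\Gamma_vF_v^T\Xi_v^{-1}(g_v-F_v\mu_v),$$

which involves only the quantities from the upward sweep. Then

$$\Xi_v^{-1}(g_v-F_v\mu_v)=B_v^{-1}(g_v-F_v\mu_v').$$

The block of the right side belonging to a child $v'$ has the same form as the left side, with $\mu_{v'}=\Phi_{v'}\mu_v'$. Continuing to the leaves and solving there gives $(\Xi^\circ)^{-1}g$.

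Each window of depth $j$ costs at most $Cq^3(J-j+2)^{12b}$ operations. Summing with (25) gives at most $CT$ in expectation. ∎
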